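# Exact Utility Maximization with Loop-Free Packet Routes in Multi-hop Wired Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study joint flow control, routing and scheduling in static wired networks with backlogged sources and strictly concave utilities. The cross-layer policy of Xiong, Li, Eryilmaz and Ekici approaches the maximum utility with loop-free limiting rates, under the hypothesis that the net flow of back-pressure always moves toward smaller mean queues. We disprove this hypothesis: the net flow can contain a cycle, even with one destination and equal capacities. We then give a distributed policy that needs no such hypothesis and attains the maximum utility exactly. From the first slot, every injected packet is delivered along a simple path, within an explicit delay bound that does not depend on the utilities or the session rates. If the utilities have negative second derivatives at the optimum, the number of packets delivered for each session stays forever within an instance-dependent constant of its optimal value.

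## I. Introduction

A multi-hop network should use its capacity fully without sending packets in circles. The back-pressure policy [2] and its extensions to flow control [3] pursue the first goal through local decisions, but they allow loops.

Xiong et al. [1] proposed to run back-pressure on counters, cancel opposite flows on each link, and send the real packets at the resulting net rates. Their main theorem states that these rates are loop-free, stable and arbitrarily close to optimal. Loop-freeness rests on a monotonicity hypothesis that they verified for certain tandem networks and left open in general. It also concerns only the limiting rates, and the stability proof needs spare capacity and equal link capacities.

Other work achieves parts of this goal. Yu and Neely [4] obtain an $O(1/T)$ utility gap after $T$ slots with bounded fluid queues. Wang and Shroff [5] obtain bounded queues and, under further conditions on the utilities, linear convergence. Neither result excludes loops. Gallager's algorithm [6] keeps routing tables loop-free for given demands and smooth link costs. Rai et al. [7] prove that link reversal finds a throughput-optimal acyclic graph for a single commodity, and study several commodities by simulation. The min-resource rule [8] discourages loops by charging for each hop. Source routing [9] gives simple paths, using network-wide shortest-path computations.

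We obtain exact optimality and loop-freeness together, using only messages between neighbors. Our contributions are the following.

- We refute the hypothesis of [1] and show that its net-rate construction can produce loops.
- We route on *accumulated* back-pressure. The rates retain the $O(1/T)$ gap and bounded queues of [4], and they converge to a loop-free optimum. For a large enough hop charge, this optimum has the least mean hop count among all utility-optimal routings.
- We give a scheduler under which no packet ever loops or is dropped, and every hop takes bounded time. It handles unequal integer capacities and needs no spare capacity. With negative second derivatives at the optimum, its total shortfall over an infinite horizon is finite.

Section II gives the model, and Section III the counterexample and the design framework. Section IV develops the policy and states the main theorem. Section V concludes, and the longer proofs are in the Appendix.

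## II. System Model and Objective

The network is a connected graph with $N$ nodes, $L$ links and maximum degree $\Delta$. Time is slotted. Link $e$ carries at most $c_e$ packets per slot in its two directions together, where $c_e$ is a positive integer. We write $c_{\min}$ and $c_{\max}$ for the extreme capacities.

A *session* is a pair $f=(s,d)$ of distinct nodes. A *commodity* consists of all traffic with one destination, and $\mathcal D$ is the set of destinations. Sources always have packets available, and injections are decision variables, as in the optimization problem of [1]. Control messages between neighbors consume no capacity.

**Assumption 1.** Each utility $U_f$ is increasing, strictly concave and twice differentiable on $(0,\infty)$, with $U_f(0)=\lim_{y\downarrow0}U_f(y)\in[-\infty,\infty)$.

### A. Objective

Let $x_f=x_s^d$ be the rate of session $f$, with $x_i^d=0$ if $(i,d)$ is not a session. For $i\ne d$, let $r_{ij}^d$ be the rate of commodity $d$ from $i$ to its neighbor $j$. Let $\mathcal R$ be the polytope of nonnegative link rates that respect the capacities, and let $\mathcal Z=\{z=(x,r):x\ge0,\ r\in\mathcal R\}$. Define the imbalance $Mz=Bx+Ar$ by
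$$
(Mz)_i^d=x_i^d+\sum_m r_{mi}^d-\sum_j r_{ij}^d,\qquad i\ne d .
$$

**Utility maximization.** With $U(x)=\sum_fU_f(x_f)$, the optimal utility is
$$
U^*=\max\{U(x):z\in\mathcal Z,\ Mz=0\}. \tag{1}
$$
Writing $Mz\le0$, as in [1], gives the same value by flow decomposition. The optimal vector $x^*$ is unique. The constraints are affine and admit a point with $x>0$, so there is a multiplier $\lambda^*$ [13, Theorem 28.2] with
$$
U(x)-\langle\lambda^*,Mz\rangle\le U^*\qquad\text{for all }z\in\mathcal Z. \tag{2}
$$

Our strongest conclusion uses one more condition. It holds for logarithmic utilities and the other strictly concave alpha-fair utilities.

**Definition 1 (Curvature condition).** Every $U_f$ has a finite, negative second derivative at $x_f^*$, taken one-sided if $x_f^*=0$.

**Loops and delay.** A vector $r$ is *loop-free* if, for each $d$, the directed links with $r_{ij}^d>0$ form an acyclic graph. We also require that no individual packet visit a node twice. Delay is measured from injection to delivery. The least mean hop count compatible with optimal utility is
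$$
h^*=\min\{\|r\|_1:r\in\mathcal R,\ Bx^*+Ar=0\}\,/\,\|x^*\|_1 .
$$

Unmarked norms are Euclidean. The letter $C$ denotes a finite constant that may change between occurrences. It may depend on the network, the utilities and the parameters, but never on time.

### B. Background

Discrete-time back-pressure (DTBP), as specified in [1], keeps prices with $P_d^d=0$ and
$$
P_i^d[t+1]=\Big(P_i^d[t]-\sum_jR_{ij}^d[t]\Big)^++X_i^d[t]+\sum_mR_{mi}^d[t]. \tag{3}
$$
Each link gives its full capacity to a commodity with the largest positive price difference, and idles if there is none. Dummy packets fill any unused service. The injection $X_s^d[t]$ has conditional mean $\min\{(U_f')^{-1}(P_s^d[t]/K),X_{\max}\}$.

If $\bar r$ is the long-run average of $R[t]$, the policy of [1] routes at the net rates $(\bar r_{ij}^d-\bar r_{ji}^d)^+$. Their loop-freeness is deduced from the following hypothesis on the mean prices [1, Assumption 2]:
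$$
\bar r_{ij}^d>\bar r_{ji}^d\quad\Longrightarrow\quad\bar P_i^d>\bar P_j^d. \tag{4}
$$

## III. Loop-Free Design Framework

### A. Deficiency of net-rate routing

With one commodity, the net rate from $i$ to $j$ is positive when $P_i>P_j$ holds more often than $P_j>P_i$. This is a majority vote among time slots, and majority votes can be cyclic, as in Condorcet's paradox.

**Proposition 1.** Start DTBP from empty queues, with logarithmic utilities and injections equal to their prescribed means. There is a six-node, one-session network on which the net rates contain a directed cycle for all $K\ge10^4$ and $X_{\max}\ge89$. There is also such a network with unit capacities and one destination. In particular, (4) is false.

*Proof.* See Appendix A. ∎

### B. Proposed framework

In each slot, DTBP sends traffic only toward lower prices. Its loops come from combining decisions made in different slots, either in an average or along a packet's journey. We address this in three layers.

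1. The flow controller updates source rates and prices.
2. The routing layer accumulates the prices and derives link rates from the result. These rates are loop-free in each slot and converge, so they need no averaging.
3. The scheduler uses a link only if its rate has remained positive for as long as a packet can travel. It injects a packet only after a route has been confirmed.

## IV. Loop-Free Routing and Scheduling

### A. Route construction

Fix a hop charge $\theta>0$, and put
$$
\alpha=4\Delta+2,\qquad \phi(r)=\theta\|r\|_1+\tfrac\alpha2\|r\|^2 .
$$

---

**Accumulated Back-Pressure (ABP)**

Start with $Q[0]=0$ and with $H[-1]$, $g[-1]$ and $z[-1]$ equal to zero. Keep $H_d^d=0$. In slot $t\ge0$, do the following.

- **Accumulation.** Set $W[t]=Q[t]+g[t-1]$ and $H[t]=H[t-1]+W[t]$.
- **Rate control.** For each session $f=(s,d)$, set
$$
x_f[t]=\arg\max_{y\ge0}\Big\{U_f(y)-W_s^d[t]\,y-\tfrac\alpha2(y-x_f[t-1])^2\Big\}. \tag{5}
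$$
- **Routing.** In both directions of each link $e$, set
$$
r_{ij}^d[t]=\tfrac1\alpha\big(H_i^d[t]-H_j^d[t]-\theta-\nu_e[t]\big)^+, \tag{6}
$$
where $\nu_e[t]$ is the least nonnegative number for which the rates on $e$ sum to at most $c_e$.
- **Price update.** Set $g[t]=Mz[t]$ and $Q[t+1]=Q[t]+g[t]$.

---

The weights $W$ and the source update are those of Yu and Neely [4]. Rule (6) has the form of soft back-pressure (see [10]), with the hop charge of [8]. Feeding it the accumulated weights is an instance of dual averaging [11]. By the Karush–Kuhn–Tucker conditions,
$$
r[t]=\arg\min_{r\in\mathcal R}\{\phi(r)+\langle H[t],Ar\rangle\}. \tag{7}
$$

Let $r^*$ be the unique minimizer of $\phi$ over $\{r\in\mathcal R:Bx^*+Ar=0\}$. Write
$$
z^*=(x^*,r^*),\qquad \delta[t]=\|z[t]-z^*\|,\qquad G_0=\phi(r^*)+\tfrac\alpha2\|x^*\|^2 .
$$

**Proposition 2.** Under Assumption 1, ABP has the following properties.

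1. The prices $Q[t]$ are bounded, and $\frac1T\sum_{t<T}U(x[t])\ge U^*-G_0/T$ for all $T\ge1$.
2. Every $r[t]$ is loop-free, $\delta[t]\to0$, and $r^*$ is loop-free.
3. The ratio $\|r^*\|_1/\|x^*\|_1$ is at most $(1+\alpha c_{\max}/(2\theta))h^*$. It equals $h^*$ once $\theta$ exceeds an instance-dependent threshold.

*Proof.* See Appendix B. ∎

*Remark.* Fluid queues that follow (3) at these rates are also bounded, by the argument of [4, Lemma 1]. Indeed, $Q_i^d[t]+\sup_\tau\|Q[\tau]\|_\infty+\Delta c_{\max}$ satisfies the same monotone recursion, and so dominates an initially empty queue. Proposition 2 therefore already gives loop-free, stable and exactly optimal rate assignments.

For packets we need to control the sum of the errors. The state $H[t]$ is generally unbounded, so ABP does not converge to a fixed point. We instead adapt an induction used for products of projections by Güntürk and Thao [12].

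**Proposition 3.** Under Assumption 1 and the curvature condition, $\sum_{t\ge0}\delta[t]<\infty$.

*Proof.* See Appendix C. ∎

### B. Scheduler design

The scheduler moves *probes*, which are control records that carry only a destination. All nodes use the parameters
$$
\sigma=(\Delta+2)L|\mathcal D|,\qquad w=1+\lceil\sigma/c_{\min}\rceil .
$$
Rates at negative times are zero.

**Definition 2 (Reservation scheduler).** Slot $t$ consists of the following steps.

- **Creation.** Session $f$ creates $\lfloor\sum_{\tau\le t}x_f[\tau]\rfloor-\lfloor\sum_{\tau<t}x_f[\tau]\rfloor$ probes at its source.
- **Splitting.** Node $i\ne d$ keeps a commodity-$d$ credit for each neighbor, initially zero. Let $p_{ij}^d[t]=r_{ij}^d[t]/\sum_kr_{ik}^d[t]$, with uniform fractions if the denominator vanishes. For each commodity-$d$ probe present, the node adds $p_{ij}^d[t]$ to the credit of every neighbor $j$. It assigns the probe to a neighbor with the largest credit and reduces that credit by one.
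- **Hold-down.** A probe assigned to $(i,j)$ is cancelled unless $r_{ij}^d[\tau]>0$ for every $\tau\in[t-Nw,t]$.
- **Policing.** Link $e$ keeps a counter with $b_e[0]=0$. It accepts as many of its remaining probes as possible, up to $c_e+\sigma-b_e[t]$ over all commodities and both directions, and cancels the rest. If it accepts $u_e[t]$ probes, then $b_e[t+1]=(b_e[t]+u_e[t]-c_e)^+$. An accepted probe appears at the next node in slot $t+w$.
- **Transmission.** When a probe reaches its destination, a confirmation retraces its route at one hop per slot. The source injects a real packet $2Nw$ slots after the creation of each confirmed probe. The packet joins the FIFO queue of each link on the route $2Nw$ slots after the probe was accepted there.

The ingredients are classical: hold-down timers from distance-vector routing, credit-based splitting as in the chairman assignment problem [14], and burstiness constraints [15]. Packets need no route header. Both ends of a link know the order of its confirmed probes, so they can match packets to probes by position.

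**Lemma 1.** Suppose every $r[t]$ is loop-free. Then every injected packet follows a simple path, and a packet with an $h$-hop route is delivered within $hw$ slots. The network never holds more than $\sum_e(c_ew+\sigma)$ packets.

*Proof.* A probe created in slot $t$ attempts its $k$th hop in slot $t+(k-1)w$. For $k\le N$, the hold-down test of that hop includes slot $t$. Hence every accepted hop among the first $N$ lies in the acyclic support of $r^d[t]$. The probe therefore follows a simple path of at most $N-1$ links. Any confirmation returns within $(N-1)(w+1)<2Nw$ slots of its creation.

We always have $0\le b_e[t]\le\sigma$ and $b_e[t+1]\ge b_e[t]+u_e[t]-c_e$. So link $e$ accepts at most $c_e|J|+\sigma$ probes in any interval $J$. The real packets form a subset of these probes, shifted by a common delay, and obey the same bound.

The FIFO queue thus holds at most $c_e+\sigma$ packets after the arrivals of any slot. Each packet crosses the link within $w$ slots, in time to join its next queue. Finally, every packet in the network joined some link queue during the last $w$ slots, which gives the backlog bound. ∎

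Cancelled probes cost throughput. We bound this cost by the accumulated error of the rates, even when links are saturated. Call a directed link *active* for $d$ if $r_{ij}^{*d}>0$, and put
$$
\Gamma(T)=1+\sum_{t<T}\delta[t].
$$

**Proposition 4.** Under Assumption 1, let ABP drive the reservation scheduler. Before slot $T$, there are at most $C\Gamma(T)$ cancellations and at most $C\Gamma(T)$ assignments to inactive links. The total number of assignments is at most $T\|r^*\|_1+C\Gamma(T)$.

*Proof.* See Appendix D. ∎

### C. Cross-layer policy

---

**Loop-Free Cross-Layer Policy**

- The first two layers run ABP on counters and produce $x[t]$ and $r[t]$.
- The third layer runs the reservation scheduler on these rates, starting in slot $0$.

---

Let $Y_f(T)$ be the number of packets of session $f$ delivered before slot $T$.

**Theorem 1.** Consider any network of Section II, any utilities satisfying Assumption 1, and any $\theta>0$. The loop-free cross-layer policy has the following properties.

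**(a) Loop-freeness.** Every injected packet is delivered along a simple path. The rate assignments converge to the loop-free optimum $z^*$.

**(b) Delay and stability.** A packet with an $h$-hop route has delay at most
$$
h\left(1+\left\lceil\frac{(\Delta+2)L|\mathcal D|}{c_{\min}}\right\rceil\right).
$$
The total backlog never exceeds $\sum_e(c_ew+\sigma)$.

**(c) Exact optimality.** For every session, $Y_f(T)/T\to x_f^*$. The mean hop count of delivered packets is asymptotically at most $(1+\alpha c_{\max}/(2\theta))h^*$, and at most $h^*$ for all sufficiently large $\theta$.

**(d) Finite shortfall.** If the curvature condition also holds, then
$$
\sup_{T\ge0}\,|Y_f(T)-Tx_f^*|<\infty\qquad\text{for every }f,
$$
and hence $U^*-U(Y(T)/T)=O(1/T)$. After a finite time, no probe is cancelled and all packets travel within the acyclic graphs of $r^*$.

*Proof.* Proposition 2 and Lemma 1 give (a) and (b).

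The number of probes created by $f$ before slot $T$ is within $\Gamma(T)$ of $Tx_f^*$. Each probe created before slot $T-3Nw$ has, before slot $T$, either been cancelled or produced a delivery. Proposition 4 gives
$$
|Y_f(T)-Tx_f^*|\le C\Gamma(T).
$$
Since $\delta[t]\to0$, we have $\Gamma(T)=o(T)$, so the throughputs converge to $x^*$. Every real hop corresponds to an earlier assignment. The hop bounds thus follow from Proposition 4 and part 3 of Proposition 2.

Under the curvature condition, $\Gamma$ is bounded by Proposition 3. Cancellations and inactive assignments are then finite in number, and $Y(T)/T-x^*=O(1/T)$. Differentiability of $U$ at $x^*$ completes (d). ∎

## V. Conclusion

The net rates of back-pressure can contain loops. In static wired networks, routing on accumulated prices removes them at no cost in utility, and reservations extend the guarantee to every packet.

Several limitations remain. The constant in Theorem 1(d) is not explicit. The per-hop delay bound is two slots when $c_{\min}\ge\sigma$, but it can be large in big networks with slow links. The scheduler keeps a log of the last $O(Nw)$ slots, and the counters $H[t]$ may grow linearly with time. We have not treated changing topologies or interference.

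## Appendix

### A. Proof of Proposition 1

Take a source $s$, a destination $d$, and a ring of four nodes with
$$
c_{12}=6,\qquad c_{23}=c_{34}=1,\qquad c_{41}=20 .
$$
Join $s$ to nodes $1,2,3,4$ with capacities $2,27,31,29$. Join these nodes to $d$ with capacities $9,50,50,50$.

The injection is $\min\{K/P_s,X_{\max}\}$, read as $X_{\max}$ when $P_s=0$. We claim that $P_s[t]\ge51$ for $t\ge1$. If $P_s\ge140$, this is preserved because $s$ sends at most $89$ packets. Otherwise the injection alone exceeds $51$.

Thus, for $t\ge1$, the source sends on all four links whenever the ring prices are at most $50$. These prices are zero at $t=1$. Applying (3) gives the following trajectory.

| $t$ | $(P_1,P_2,P_3,P_4)$ | Ring transmissions |
|---|---|---|
| 2 | (2, 27, 31, 29) | 2→1, 3→2, 3→4, 4→1 |
| 3 | (28, 28, 31, 30) | 3→2, 3→4, 4→1 |
| 4 | (41, 28, 31, 30) | 1→2, 3→2, 3→4, 1→4 |
| 5 | (8, 34, 31, 50) | 2→1, 2→3, 4→3, 4→1 |
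| 6 | (28, 27, 33, 29) | 1→2, 3→2, 3→4, 4→1 |
| 7 | (35, 34, 31, 30) | 1→2, 2→3, 3→4, 1→4 |
| 8 | (2, 33, 32, 50) | 2→1, 2→3, 4→3, 4→1 |
| 9 | (28, 27, 33, 29) | as in slot 6 |

Slots 6–8 repeat forever. Each link of $1\to2\to3\to4\to1$ is used twice forward and once backward per period. The net rates around this cycle are $2,\frac13,\frac13,\frac{20}3$. Mean prices cannot decrease strictly around a cycle, so (4) fails.

For unit capacities, take 20 copies of each ring node. Replace a ring link of capacity $k$ by a $k$-regular bipartite graph between the two sets of copies. Give each copy of node $i$ its own $c_{si}$ sources, and its own $c_{id}$ relay nodes, each adjacent only to that copy and to $d$.

The source prices are again at least $51$ from slot 1. By induction, the relay prices are at most $1$, and every copy follows the table. Indeed, from slot 2 on, its price is at least $2$, so it sends to all its relays in every slot. Every copy now has a positive net rate to a copy of the next ring node. Following such links produces a directed cycle. ∎

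Multiplying all capacities and $X_{\max}$ by $m>0$, and $K$ by $m^2$, multiplies the whole trajectory by $m$. The example therefore covers any common capacity, including the reduced capacity $c-\epsilon$ used by the first layer of [1].

### B. Proof of Proposition 2

We follow the drift calculation of [4], with a different term for the link rates. Define
$$
V[t]=\phi(r^*)-\phi(r[t])+\langle H[t],A(r^*-r[t])\rangle .
$$
The objective in (7) is $\alpha$-strongly convex, and (7) also holds at $t=-1$. Using this at times $t$ and $t-1$, respectively, gives $V[t]\ge\frac\alpha2\|r[t]-r^*\|^2$ and
$$
V[t]-V[t-1]\le-\langle W[t],A(r[t]-r^*)\rangle-\tfrac\alpha2\|r[t]-r[t-1]\|^2 .
$$
Strong concavity in (5) gives
$$
\begin{aligned}
\tfrac\alpha2\|x[t]-x^*\|^2-\tfrac\alpha2\|x[t-1]-x^*\|^2\le{}&U(x[t])-U^*-\langle W[t],B(x[t]-x^*)\rangle\\
&-\tfrac\alpha2\|x[t]-x[t-1]\|^2 .
\end{aligned}
$$

For an arbitrary vector $\lambda$, put
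$$
E_\lambda[t]=V[t]+\tfrac\alpha2\|x[t]-x^*\|^2+\tfrac12\|Q[t+1]-\lambda\|^2,
$$
$$
\gamma_\lambda[t]=U^*-U(x[t])+\langle\lambda,g[t]\rangle .
$$
Then $E_\lambda[t]\ge\frac\alpha2\delta[t]^2$ and $E_\lambda[-1]=G_0+\frac12\|\lambda\|^2$. The last term of $E_\lambda$ increases in step $t$ by $\langle Q[t]-\lambda,g[t]\rangle+\frac12\|g[t]\|^2$. Adding the three increments, and using $Mz^*=0$ and $W[t]=Q[t]+g[t-1]$, we obtain
$$
E_\lambda[t]-E_\lambda[t-1]\le-\gamma_\lambda[t]-\tfrac12\|g[t-1]\|^2+\tfrac12\|g[t]-g[t-1]\|^2-\tfrac\alpha2\|z[t]-z[t-1]\|^2 .
$$
The absolute column sums of $M$ are at most $2$, and its absolute row sums are at most $2\Delta+1$. Hence $\|M\|^2\le\alpha$, and
$$
E_\lambda[t]-E_\lambda[t-1]\le-\gamma_\lambda[t]-\tfrac12\|g[t-1]\|^2\qquad\text{for every }\lambda. \tag{8}
$$

*Part 1.* Summing (8) with $\lambda=0$ gives the utility bound. For $\lambda=\lambda^*$, inequality (2) says that $\gamma_{\lambda^*}[t]\ge0$. Thus $Q[t]$ and $z[t]$ are bounded, and
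$$
\sum_t\gamma_{\lambda^*}[t]<\infty,\qquad\sum_t\|g[t]\|^2<\infty. \tag{9}
$$

*Part 2.* By (6), $r_{ij}^d[t]>0$ implies $H_i^d[t]>H_j^d[t]$, so $r[t]$ is loop-free. By (9), $g[t]\to0$ and $U(x[t])\to U^*$. Every cluster point of $z[t]$ therefore solves (1). It follows that $x[t]\to x^*$ and $Ar[t]\to Ar^*$.

Hoffman's bound [16] states that the distance from $y$ to a nonempty polyhedron $\{y':Fy'\le b\}$ is at most $\kappa_F\|(Fy-b)^+\|$, with $\kappa_F$ independent of $b$. It provides $r'[t]\in\mathcal R$ with $Ar'[t]=Ar[t]$ and $r'[t]\to r^*$. By (7), $\phi(r[t])\le\phi(r'[t])\to\phi(r^*)$. Uniqueness of $r^*$ now gives $r[t]\to r^*$. The support of $r^*$ is eventually contained in that of $r[t]$, so $r^*$ is loop-free.

*Part 3.* Let $r^\circ$ minimize $\|r\|_1$ among the link rates that support $x^*$. The first bound follows from
$$
\theta\|r^*\|_1\le\phi(r^*)\le\phi(r^\circ)\le(\theta+\alpha c_{\max}/2)\|r^\circ\|_1 .
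$$
The second is exact regularization in the sense of [17]. By Hoffman's bound, we may choose $r^\circ$ with $\|r^*-r^\circ\|\le\kappa(\|r^*\|_1-\|r^\circ\|_1)$, where $\kappa$ does not depend on $\theta$. If $\kappa'$ is a Lipschitz constant of $\frac\alpha2\|r\|^2$ on $\mathcal R$, then
$$
0\ge\phi(r^*)-\phi(r^\circ)\ge(\theta-\kappa\kappa')(\|r^*\|_1-\|r^\circ\|_1).
$$
So $\|r^*\|_1=\|r^\circ\|_1$ whenever $\theta>\kappa\kappa'$. ∎

### C. Proof of Proposition 3

Let $\Phi[t]$ be the face of $\mathcal Z$ whose relative interior contains $z[t]$. Call a face *recurrent* if it occurs infinitely often. Every recurrent face contains $z^*$, because faces are closed and $z[t]\to z^*$.

Let $\Pi_\Phi$ be the orthogonal projection onto the linear space parallel to $\Phi$. Since $\mathcal Z$ is a product, $\Pi_\Phi$ has two blocks. The block $\Pi_\Phi^x$ keeps the source coordinates that are positive in the relative interior, and the block $\Pi_\Phi^r$ acts on the link rates.

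Put $v=(\nabla U(x^*),0)$. There are finitely many faces, so we may choose $t_0$ such that all $\Phi[t]$ with $t\ge t_0$ are recurrent. By the curvature condition, we may also arrange that, for some $\mu>0$, all $t\ge t_0$ and every $\lambda$,
$$
\|\nabla U(x[t])-\nabla U(x^*)\|\le C\delta[t], \tag{10}
$$
$$
\gamma_\lambda[t]\ge\mu\|x[t]-x^*\|^2+\langle M^{\mathsf T}\lambda-v,\ z[t]-z^*\rangle . \tag{11}
$$
All times below are at least $t_0$. For an interval $J$, write $\delta(J)=\sum_{t\in J}\delta[t]$ and $q(J)=\sum_{t\in J}\delta[t]^2$.

**Step 1: The errors are square summable.** Optimality in (7) along $\Phi=\Phi[t]$ gives
$$
\Pi_\Phi^r\big(\theta\mathbf 1+\alpha r[t]+A^{\mathsf T}H[t]\big)=0. \tag{12}
$$
Since $z^*-z[t]$ is parallel to $\Phi$, expanding the quadratic in $V[t]$ gives $V[t]=\frac\alpha2\|r[t]-r^*\|^2$. Therefore
$$
E_\lambda[t]=\tfrac\alpha2\delta[t]^2+\tfrac12\|Q[t+1]-\lambda\|^2. \tag{13}
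$$
If $\Phi[s]=\Phi[t]=\Phi$, subtracting two copies of (12) gives
$$
\Pi_\Phi^rA^{\mathsf T}(H[t]-H[s])=-\alpha(r[t]-r[s]). \tag{14}
$$
Let $s\to\infty$ along the occurrences of $\Phi$. This shows that $r[t]-r^*$ lies in the range of $\Pi_\Phi^rA^{\mathsf T}$. The map $A$ is injective on that range: if $y=\Pi_\Phi^rA^{\mathsf T}h$ and $Ay=0$, then $\|y\|^2=\langle h,Ay\rangle=0$. Since $A(r[t]-r^*)=g[t]-B(x[t]-x^*)$, we obtain
$$
\delta[t]^2\le C\big(\|x[t]-x^*\|^2+\|g[t]\|^2\big). \tag{15}
$$
For $\lambda=\lambda^*$, the inner product in (11) is nonnegative, because $z^*$ maximizes the left side of (2). Now (9), (11) and (15) give $\sum_t\delta[t]^2<\infty$.

**Step 2: Two visits to a face constrain the prices.** Suppose $\Phi$ occurs at times $s<t$ in an interval $J$ with last slot $b$. We claim that
$$
\|\Pi_\Phi(M^{\mathsf T}Q[b+1]-v)\|\le C\delta(J). \tag{16}
$$
For $s<\tau\le t$, we have
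$$
\|W[\tau]-Q[b+1]\|=\Big\|g[\tau-1]-\sum_{u=\tau}^bg[u]\Big\|\le\|M\|\,\delta(J).
$$
By (14), the average of $\Pi_\Phi^rA^{\mathsf T}W[\tau]$ over these $\tau$ has norm at most $\alpha\delta(J)$. This proves the link block of (16).

For a session with $x_f[t]>0$, rule (5) gives
$$
(B^{\mathsf T}W[t])_f=U_f'(x_f[t])-\alpha(x_f[t]-x_f[t-1]).
$$
Both $t-1$ and $t$ lie in $J$, so (10) proves the source block.

**Step 3: Induction on the set of faces.** We prove the following claim. For each set $S$ of recurrent faces, there are constants $C_S$ and $t_S\ge t_0$ such that
$$
\delta(I)\le C_S\sqrt{q(I)} \tag{17}
$$
for every finite interval $I\subset[t_S,\infty)$ in which only faces of $S$ occur.

The case $S=\emptyset$ is trivial. Assume the claim for all proper subsets of $S$, and take $t_S$ at least as large as their starting times.

Cut $I$, from left to right, into shortest intervals that contain every face of $S$. Call these *rounds*. A round without its last slot misses a face, and so does the final remainder. Hence $\delta(J)\le C\sqrt{q(J)}$ holds for every round and for the remainder.

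Pair consecutive rounds into blocks $J_1,\dots,J_n$, and let $J_{n+1}$ be the possibly empty rest of $I$. Then
$$
\delta(J_k)\le C\sqrt{q(J_k)},\qquad 1\le k\le n+1. \tag{18}
$$
If $n=0$, this is (17). For $k\le n$, let $b_k$ be the last slot of $J_k$. Every face of $S$ occurs twice in $J_k$. By (16) and (18), the vector $Q[b_k+1]$ satisfies the linear system
$$
\Pi_\Phi(M^{\mathsf T}\lambda-v)=0\qquad(\Phi\in S) \tag{19}
$$
up to a residual of norm at most $C\sqrt{q(J_k)}$.

If (19) is inconsistent, its residual is bounded away from zero. By Step 1, enlarging $t_S$ then forces $n=0$.

Otherwise, (19) has a solution $\lambda$ within distance $C\sqrt{q(J_k)}$ of $Q[b_k+1]$. Equation (13) gives $E_\lambda[b_k]\le Cq(J_k)$. For this $\lambda$, the inner product in (11) vanishes throughout $I$. Let $b$ be the last slot of $I$. Summing (8) from $b_k+1$ to $b$ yields
$$
\tfrac\alpha2\delta[b]^2+\mu\sum_{t=b_k+1}^{b}\|x[t]-x^*\|^2+\tfrac12\sum_{t=b_k}^{b-1}\|g[t]\|^2\le Cq(J_k).
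$$
Put $T_k=\sum_{l=k}^{n+1}q(J_l)$. By (15), the last inequality implies
$$
T_{k+1}\le Cq(J_k)=C(T_k-T_{k+1}).
$$
Thus $T_{k+1}\le\rho T_k$ for some $\rho<1$ that is independent of $I$ and $k$. Finally, (18) gives
$$
\delta(I)\le C\sum_{k=1}^{n+1}\sqrt{T_k}\le\frac{C\sqrt{q(I)}}{1-\sqrt\rho},
$$
which proves (17).

Take $S$ to be the set of all recurrent faces and let $I$ grow. Step 1 and (17) prove the proposition. ∎

### D. Proof of Proposition 4

For a sequence $y[t]$ and an interval $J$, write $y(J)=\sum_{t\in J}y[t]$. All counts, and also $\delta[t]$, are taken to be zero at negative times. The number of probes handled in one slot is bounded, because $x[t]$ is bounded and each link accepts at most $c_e+\sigma$ probes per slot.

Fix a commodity and omit its index. Let $n_i[t]$ be the number of probes handled at node $i$, and $a_{ij}[t]$ the number assigned to $(i,j)$. Call $i$ *active* if $y_i:=\sum_jr_{ij}^*>0$, and in that case put $p_{ij}^*=r_{ij}^*/y_i$. By conservation, an active link ends at an active node or at the destination, and an inactive node has $x_i^*=0$.

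**Splitting error.** The credits at a node sum to zero between probes. The selected credit is positive just before it is reduced. So every credit lies in $(-1,\Delta-1]$ between probes, and
$$
a_{ij}(J)\le\sum_{t\in J}p_{ij}[t]\,n_i[t]+\Delta .
$$
At an active node, $|p_{ij}[t]-p_{ij}^*|\le C\delta[t]$. For small $\delta[t]$ this follows from $y_i>0$, and otherwise from the fact that both fractions lie in $[0,1]$. Hence, for active $i$,
$$
a_{ij}(J)\le p_{ij}^*\,n_i(J)+\Delta+C\delta(J). \tag{20}
$$

**Inactive links.** Let $s[t]$ count the assignments to inactive links in slot $t$, over all commodities. A probe's first such assignment occurs either at an active node or at the inactive source that created it. Before slot $T$, there are at most $C\Gamma(T)$ of the first kind, by (20) with $p_{ij}^*=0$. There are at most $C\Gamma(T)$ of the second kind, since those sources have $x_i^*=0$. By the proof of Lemma 1, a probe is assigned at most $N$ times. Thus
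$$
s([0,T))\le C\Gamma(T). \tag{21}
$$
Define $\eta[t]=\sum_{k=0}^N(\delta[t-kw]+s[t-kw])$. Then also $\eta([0,T))\le C\Gamma(T)$.

**Active links.** For an active node $i$,
$$
n_i(J)\le x_i^*|J|+1+\delta(J)+s(J-w)+\sum_{m}a_{mi}(J-w).
$$
Here and in the next two recursions, $m$ ranges over the $k_i$ nodes with an active link into $i$. Conservation gives $y_i=x_i^*+\sum_mp_{mi}^*y_m$. Substitute (20) and proceed in a topological order of the acyclic graph of active links. The interval is shifted at most $N$ times, so
$$
n_i(J)\le y_i|J|+\sigma_i+C\eta(J),\qquad\text{where }\ \sigma_i=1+\Delta k_i+\sum_mp_{mi}^*\sigma_m .
$$
Unrolling the last recursion gives $\sigma_i=\sum_l(1+\Delta k_l)\pi_{li}$, summed over active nodes $l$. Here $\pi_{li}\le1$ is the probability that the walk from $l$ with transition probabilities $p^*$ visits $i$. Each undirected link is active in at most one direction, so $\sigma_i\le N-1+\Delta L$.

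Applying (20) once more, and using $N-1\le L$ and $\Delta\le L$, we obtain for every active link
$$
a_{ij}(J)\le r_{ij}^*|J|+(\Delta+2)L+C\eta(J). \tag{22}
$$
Inequalities (21) and (22) prove both claims about assignments. Summing over commodities, they also show that the number of probes offered to link $e$ during $J$ is at most
$$
c_e|J|+\sigma+C\eta(J). \tag{23}
$$

**Cancellations by policing.** Partition $[0,T)$ by starting a new piece at each slot with $b_e[t]=0$. Consider a piece that contains a policing cancellation at $e$. Let $J$ run from its first slot to its last such cancellation.

The counter is positive at every slot of $J$ after the first, and $b_e[t]+u_e[t]=c_e+\sigma$ at the last slot. Hence exactly $c_e|J|+\sigma$ probes are accepted during $J$. By (23), at most $C\eta(J)$ are cancelled. The pieces are disjoint, so the total is at most $C\Gamma(T)$.

**Cancellations by hold-down.** Those on inactive links are covered by (21). Let $r_{\min}$ be the least positive entry of $r^*$. An active link can fail the test in slot $t$ only if $t<Nw$, or if $\delta[\tau]\ge r_{\min}$ for some $\tau\in[t-Nw,t]$. At most $Nw+(Nw+1)\Gamma(T)/r_{\min}$ slots before $T$ have this property, and each contains a bounded number of probes. This gives at most $C\Gamma(T)$ further cancellations and completes the proof. ∎
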